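\documentclass{article}
\usepackage[margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{informal}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\def\va{{\bm a}} \def\vb{{\bm b}} \def\vc{{\bm c}} \def\ve{{\bm e}}
\def\vk{{\bm k}} \def\vo{{\bm o}} \def\vp{{\bm p}} \def\vq{{\bm q}}
\def\vs{{\bm s}} \def\vu{{\bm u}} \def\vv{{\bm v}} \def\vx{{\bm x}}
\def\vy{{\bm y}} \def\vz{{\bm z}}
\def\cC{{\mathcal C}} \def\cE{{\mathcal E}} \def\cF{{\mathcal F}}
\def\cG{{\mathcal G}} \def\cT{{\mathcal T}} \def\cX{{\mathcal X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\RMS}{\mathrm{RMS}}
\newcommand{\MLP}{\mathrm{MLP}}
\newcommand{\Attn}{\mathrm{Attn}}
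\newcommand{\kv}{\mathrm{kv}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\RT}{\textsc{RT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\spn}{span}

\title{Simulating Transformers with Layerwise Recurrence:\\
Twice the Width Is Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Recurrent Transformer computes the keys and values it caches from a layer's
output instead of its input. Oncescu et al.\ showed that it can simulate any
width-$d$ Transformer at width $3d$, and that the simulation is exact once all
normalization is removed. We determine the optimal overhead. With two additional
heads per layer, width $2d+2$ suffices for exact simulation at the same depth.
Width $2d+4$ suffices with all RMS normalizations kept, again with no error.
Conversely, no Recurrent Transformer of width below $2d$ computes even one
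width-$d$ softmax attention layer exactly on long sequences. For the normalized
layer the bound is $2d-1$. The lower bound holds for any depth, any number and
size of heads, and arbitrary piecewise analytic MLPs, embeddings and readouts. It
assumes only that the outputs agree. Layerwise recurrence therefore does not
subsume standard attention at equal width, and the price of exact containment is
a factor of two.
\end{abstract}

\section{Introduction}

In a Transformer \citep{vaswani}, the input of a layer supplies its keys and
values, and the output feeds the next layer. The Recurrent Transformer (\RT) of
\citet{rt} gives both jobs to the output. This makes every layer recurrent in
time. It also raises the question of what is lost when one vector has to serve
two purposes.

The Transformer Generalization Theorem of \citet[Theorems 1 and A.1]{rt} bounds
the loss: an \RT{} of width $3d$ can reproduce any Transformer of width $d$. Their
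construction needs $2d$ coordinates for one layer and another $d$ to stack layers.
It is exact only for norm-free versions of the two architectures, and it comes
with no lower bound. We address these three points.

\paragraph{(i) Width.}
The third block of coordinates is there because each layer inherits stale data
from the layer below. We erase this data during attention, using two softmax heads
whose contributions from earlier positions cancel.

\paragraph{(ii) Normalization.}
Pre-normalization divides by the norm of the whole state, so writing a layer's
output rescales the values it caches. We keep every state on one sphere, where
this effect disappears.

\paragraph{(iii) Optimality.}
A simulator that stores a layer's input next to its output plainly needs $2d$
coordinates. A general simulator need not work this way. It could spread the
computation over many layers, move keys between positions, or use recurrence to
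reconstruct what it overwrote. We prove that no such strategy saves a single
coordinate. This is our main technical result.

\paragraph{Contributions.}
\begin{itemize}
\item In Section~\ref{sec:two}, we give an exact, depth-preserving simulation of
norm-free Transformers at width $2d+2$. Up to a constant bias, it reuses the
target's MLPs unchanged.
\item In Section~\ref{sec:norm}, we give an exact simulation of the fully
normalized architecture at width $2d+4$.
\item In Section~\ref{sec:trade}, we show how depth or an arbitrarily small error
can replace the additional heads.
\item In Section~\ref{sec:lower}, we prove lower bounds of $2d$ and $2d-1$ for
simulators of any depth. Table~\ref{tab:summary} collects the results.
\end{itemize}

\begin{table}[t]
\centering
\caption{\RT{} width for simulating a Transformer of width $d$ and depth $L$.}
\label{tab:summary}
\begin{tabular}{lccccl}
\toprule
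Result & RMS & Error & Depth & Width & Also uses \\
\midrule
\citet{rt} & no & $0$ & $L$ & $3d$ & linear terms in the MLP \\
Theorem~\ref{thm:two} & no & $0$ & $L$ & $2d+2$ & two heads, a position feature \\
Theorem~\ref{thm:norm} & yes & $0$ & $L$ & $2d+4$ & the same, arithmetic in the MLP \\
Proposition~\ref{prop:trade}(a) & no & $0$ & $2L-1$ & $2d$ & linear MLPs \\
Proposition~\ref{prop:trade}(b) & no & $\epsilon$ & $L$ & $2d$ & linear terms in the MLP \\
Proposition~\ref{prop:trade}(c) & no & $\epsilon$ & $2L$ & $d$ & rounding \\
\midrule
Theorem~\ref{thm:lower} & no & $0$ & any & $\ge 2d$ & \\
Theorem~\ref{thm:lower} ($d\ge3$) & yes & $0$ & any & $\ge 2d-1$ & \\
\bottomrule
\end{tabular}
\end{table}

\section{Architectural overview and notation}
\label{sec:arch}

\paragraph{Notation.}
We call the Transformer the \emph{target} and the \RT{} the \emph{simulator}.
Their widths are $d$ and $D$, and $N$ is the sequence length. Arithmetic is over
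the reals and logarithms are natural. For nonzero $\vx\in\R^p$, let
$\RMS(\vx)=\sqrt p\,\vx/\|\vx\|_2$ \citep{rms}. Let
\[
\Attn\big((\vk_1,\vv_1),\ldots,(\vk_i,\vv_i),\vq\big)
=\frac{\sum_{j\le i}e^{\ip{\vq}{\vk_j}}\vv_j}{\sum_{j\le i}e^{\ip{\vq}{\vk_j}}}.
\]
The numbers $\ip{\vq}{\vk_j}$ are the \emph{scores}. As in \citep{rt}, an MLP is a
map applied to each position separately. We state what our constructions require
of it. Head $h$ has projections $Q^h,K^h,V^h,O^h$, and heads may have different
dimensions. We absorb the residual scale $1/\sqrt L$ into $O^h$ and the MLP.

\subsection{The Transformer layer}
Put $\vq^h(\vx)=\RMS[Q^h\RMS(\vx)]$ and
$\kv^h(\vx)=\big(\RMS[K^h\RMS(\vx)],\,V^h\RMS(\vx)\big)$. A causal Transformer
layer maps $(\vx_i)$ to $(\vy_i)$ by
\begin{align*}
\va_i&=\sum_hO^h\Attn\big(\kv^h(\vx_1),\ldots,\kv^h(\vx_i),\vq^h(\vx_i)\big),\\
\vy_i&=\vx_i+\va_i+\MLP[\RMS(\vx_i+\va_i)].
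\end{align*}

\subsection{The Recurrent Transformer layer}
An \RT{} layer maps $(\vx_i)$ to $(\vz_i)$ by
\begin{align*}
\va_i&=\sum_hO^h\Attn\big(\kv^h(\vz_1),\ldots,\kv^h(\vz_{i-1}),
\kv^h(\vx_i),\vq^h(\vx_i)\big),\\
\vz_i&=\vx_i+\va_i+\MLP[\RMS(\vx_i+\va_i)].
\end{align*}
Following \citep{rt}, we call $\kv^h(\vz_j)$ \emph{persistent} and $\kv^h(\vx_i)$
\emph{temporary}. The \emph{norm-free} version of either layer replaces each
$\RMS$ by the identity. The states of the target and the simulator after $\ell$
layers are $\vx_i^\ell$ and $\vz_i^\ell$.

\subsection{Closest Related Work}
To our knowledge, the bound $3d$ of \citet{rt} is the best previous one, and no
lower bound above $d$ was known. We keep their central device, a protected block
from which temporary and persistent pairs are both read, and their exchange of
blocks between layers.

Subtracting one softmax head from another is also an existing idea.
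\citet{oswald} use it to remove an offset approximately, and it is the basis of
the Differential Transformer \citep{diff}. An exact realization theorem for
standard Transformers \citep{approx} likewise works around the inability of one
softmax head to isolate a token. Scores that grow logarithmically with length
appear in \citep{chiang}. Our use of these ideas is specific to \RT: the
difference between temporary and persistent keys is what identifies the current
position.

\section{Representational Perspective}
\label{sec:repr}

\subsection{Representing Transformers with two blocks}
\label{sec:two}

\begin{informal}[informal]
\label{inf:two}
Every norm-free Transformer of width $d$ is simulated exactly, at all lengths, by
an \RT{} of width $2d+2$ and the same depth. All attention scores and layer
outputs of the target are preserved.
\end{informal}

Suppose a layer receives $(\vx_i;\vs_i)$, where $\vx_i$ is the target's activation
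and $\vs_i$ is the block from which the layer below read its keys. It should
return $(\vx_i;\vy_i)$. Adding $\va_i$ to the second block mixes it with $\vs_i$
before the MLP can intervene, which is why \citep{rt} writes $\va_i$ elsewhere.

We instead have attention add $\vx_i-\vs_i$ to that block as well. One head cannot
do this, as it gives positive weight to every earlier position. Two heads can,
because
\begin{equation}
\label{eq:copy}
2\Big(\frac1{2i},\ldots,\frac1{2i},\frac{i+1}{2i}\Big)
-\Big(\frac1i,\ldots,\frac1i,\frac1i\Big)=(0,\ldots,0,1).
\end{equation}
The second vector is uniform attention on $i$ positions. The first is the softmax
of scores that are equal except for a bonus of $\log(i+1)$ at the current
position. A coordinate that counts layers produces this bonus, since temporary
keys see it before it is incremented and persistent keys see it afterwards. The
second block then holds $\vx_i+\va_i$, ready for the target's MLP.
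Appendix~\ref{app:two} has the formal statement and proof, together with variants
that need no position embedding or that respect the usual budget on head
dimensions.

\subsection{Representing normalized Transformers}
\label{sec:norm}

\begin{informal}[informal]
\label{inf:norm}
Keep every $\RMS$ in both architectures. For each $N$, every Transformer of width
$d$ is simulated exactly on lengths up to $N$ by an \RT{} of width $2d+4$ and the
same depth.
\end{informal}

We store the direction of each activation as a unit vector and its length as a
point on a circle, much like the layer-norm hash of \citet{hash}. All states then
have the same norm, so the normalization before attention is multiplication by a
constant. Query/key normalization bounds the scores, so the two added heads need
key dimension about $\frac12\log N$. Dimension $64$ covers all $N\le10^{55}$. The
simulator's MLP calls the target's MLP once and otherwise uses only arithmetic and
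square roots. The proof is in Appendix~\ref{app:norm}.

\subsection{Trading heads for depth or accuracy}
\label{sec:trade}
In the norm-free setting, width exactly $2d$ is possible with no added heads or
position features. One can either insert attention-free layers that clear the
stale block, or keep the depth and accept an arbitrarily small error. If we allow
both extra depth and error, and the MLP can round, width $d$ is enough. The errors
are uniform in the sequence length (Appendix~\ref{app:trade}). The last
construction shows that exactness cannot be dropped from the lower bound below.

\section{Width Requirements of Layerwise Recurrence}
\label{sec:lower}

The hard instance is one head with identity projections and no MLP:
\begin{equation}
\label{eq:target}
\vy_i=\vx_i+\va_i,\qquad
\va_i=\frac{\sum_{m\le i}e^{\ip{\vx_i}{\vx_m}}\vx_m}
{\sum_{m\le i}e^{\ip{\vx_i}{\vx_m}}}.
\end{equation}
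On inputs of norm $\sqrt d$, the normalized layer computes the same function.
Appending identity layers gives a hard instance of any depth.

\begin{informal}[informal]
\label{inf:lower}
An \RT{} of any depth that computes \eqref{eq:target} on sufficiently long
sequences has width at least $2d$. If it does so only for inputs of norm $\sqrt d$,
and $d\ge3$, its width is at least $2d-1$.
\end{informal}

\paragraph{Why depth does not help.}
Call a state \emph{incomplete} if, after one token is discounted, it carries fewer
than $d$ dimensions of information about a recent window of the input. Input
embeddings are incomplete. When a state is incomplete, some direction of the
output at its position must be supplied by higher layers. Differentiating in that
direction expresses the exponentials $e^{\ip{\vx_i}{\vx_m}}$ as linear combinations
of exponentials formed in those layers. A theorem of \citet{ax} then forces the
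exponents to match, up to a space of small dimension. It follows that some state
in a higher layer spends $d$ of its coordinates on exposing a token $\vx_m$ as a
key. If $D<2d$, that state is incomplete too. Thus each incomplete state produces
another in a strictly higher layer, which is impossible at finite depth.

The word ``strictly'' is where recurrence enters. A standard Transformer can read
the next layer's keys from the incomplete states themselves, and the argument
makes no progress. Appendix~\ref{app:lower} gives the full proof. Together with
Proposition~\ref{prop:trade}(a) and Theorem~\ref{thm:two}, it yields the following.

\begin{corollary}
For piecewise analytic MLPs, the least \RT{} width that suffices to simulate every
norm-free width-$d$ Transformer exactly at all lengths is $2d$. If depth must be
preserved, it lies between $2d$ and $2d+2$.
\end{corollary}

\section{Related Work}

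\paragraph{Recurrent and feedback Transformers.}
The Feedback Transformer \citep{fan} shares one recurrent memory among all layers.
\citet{anokhin} and \citet{huang} study experimentally how temporal recurrence
can replace depth. We study the opposite direction, the cost of recovering the
non-recurrent model. Our lower bound uses the layerwise structure of \RT{} and
makes no claim about feedback across layers.

\paragraph{Exact representation of attention.}
\citet{liu} simulate a class of Transformers with one fixed Transformer by
changing the embedding. \citet{usami} bound the number of key--value entries
needed to fuse several heads into one. Those results concern other simulators and
other resources.

\paragraph{Functional transcendence.}
\citet{marcotte} use Ax's theorem in their study of interpolation by deep
attention networks. The comparison of linear dimension with transcendence degree
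in our Lemma~\ref{lem:match} is a relative form of the predimension used for
exponential fields \citep{zilber}.

\section{Discussion and Conclusion}
Exact simulation of a Transformer by layerwise recurrence costs a factor of two in
width, with or without normalization. Additional depth, additional heads and
larger MLPs cannot lower this factor.

Our results count the width of the residual stream. The two added heads have a
cost of their own, namely $d+1$ further cache entries per token and layer in
Theorem~\ref{inf:two}. If exactness, equal depth and an unchanged number of heads
are all required, we know only that the optimal norm-free width lies between $2d$
and $3d$. The lower bound concerns real-valued inputs and a full-rank head, and
the lengths it uses are very large. It does not predict how trained models of equal
width compare. A quantitative version for approximation at bounded precision
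remains open.

\newpage
\appendix

\section{Simulating Transformers at Twice the Width}

Throughout this appendix, $\vx_i^0$ is the target's input and
$\vx_i^{-1}:=\vx_i^0$.

\subsection{The norm-free architecture}
\label{app:two}

\begin{theorem}[Two-block simulation]
\label{thm:two}
For every norm-free Transformer of width $d$ and depth $L$, there is a norm-free
\RT{} of width $2d+2$ and depth $L$ with the following property. On the inputs
$\vz_i^0=(\vx_i^0;\vx_i^0;0;\log(i+1))$, of any length, its states are
\[
\vz_i^\ell=\big(\vx_i^\ell\,;\,\vx_i^{\ell-1}\,;\,\ell\,;\,\log(i+1)\big),
\]
with the first two blocks exchanged when $\ell$ is odd. Each layer has the target's
heads, with the same scores, and two further heads that share their key and value
projections. Its MLP is the target's MLP acting on one block, plus a constant.
\end{theorem}

\begin{proof}
We use induction on $\ell$. Write $\vx_i,\va_i,\vy_i$ for the input, attention
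output and output of target layer $\ell$. Label the two large blocks so that the
simulator's layer receives
\[
\big(\vx_i;\vs_i;\ell-1;\log(i+1)\big).
\]
The labeling depends only on the parity of $\ell$, so it can be built into the
layer's parameters. We must produce the output $(\vx_i;\vy_i;\ell;\log(i+1))$.

\paragraph{Parameters.}
Each target head reads its query, key and value from the first block and writes to
the second. On a state $(\vx;\vs;c;\tau)$, both added heads have scalar key $-c$
and value $\vx-\vs$. Their queries are $\tau$ and $0$, and they write to the second
block with coefficients $2$ and $-1$, respectively. The simulator's MLP is
\[
(\vx;\vu;c;\tau)\mapsto(0;\MLP[\vu];1;0).
\]

\paragraph{Induction on position.}
Assume the outputs at positions $j<i$ have the required form. Their first blocks
are $\vx_j$, so the target heads have the right scores and together add $\va_i$.
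The first added head has score $-\ell\log(i+1)$ at each $j<i$ and score
$-(\ell-1)\log(i+1)$ at $i$. The second has all scores zero. By \eqref{eq:copy},
which also holds for $i=1$, they jointly add the temporary value $\vx_i-\vs_i$.
After attention the state is therefore
\[
\big(\vx_i;\vx_i+\va_i;\ell-1;\log(i+1)\big).
\]
Adding the MLP branch gives the required output.
\end{proof}

\paragraph{Remark (no position embedding).}
The last coordinate can start at $0$. The first layer does not need the added
heads, because $\vs_i=\vx_i$ there. Give it instead a uniform head whose value is
the layer counter, and let that head write its output $t=(i-1)/i$ to the last
coordinate. The first MLP then replaces $t$ by $\log\frac{2-t}{1-t}=\log(i+1)$.

\paragraph{Remark (score biases).}
If a head may add a fixed bias $\log(i+1)$ to its score at the current position,
both scalar coordinates can be dropped. This gives width $2d$ at depth $L$.
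Theorem~\ref{thm:lower} allows such biases, so that width is optimal.

\paragraph{Remark (head dimensions).}
Suppose the target has $d/r$ heads of dimension $r$. The simulator's queries, keys
and values have total dimensions $d+2$, $d+1$ and $2d$, all at most $D$. Its
concatenated head outputs have dimension $3d$. If one insists on exactly $D/r$
heads of dimension $r$, width at most $7d/3+4r$ still suffices.

To see this, let $p\le d$ be the least multiple of $r$ with $p\ge2d/3$, and add a
zero block of size $d-p$. Apply \eqref{eq:copy}, with $2p/r$ heads, to erase $p$
coordinates of $\vs_i$. The target heads write $\va_i$ to these $p$ coordinates and
the zero block. Using linear terms as in \citep{rt}, the MLP replaces $\va_i$ by
$\vy_i$ and clears the other $d-p$ coordinates of $\vs_i$, which become the next
zero block. This uses $3d-p+2$ coordinates and total head dimension $d+2p$. Both
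can be padded with zeros to $D=d+2p+2r\le7d/3+4r$.

\subsection{The normalized architecture}
\label{app:norm}

Fix $N$ and an integer $\kappa\ge\max\{2,\frac12\log(N+1)\}$. For $\vx\ne0$ and
$i\le N$, define the unit vectors
\[
\hat\vx=\frac{\vx}{\|\vx\|_2},\qquad
\nu(\vx)=\frac{(1,\|\vx\|_2)}{\sqrt{1+\|\vx\|_2^2}},\qquad
\pi_i=\Big(\tau_i,\sqrt{1-\tau_i^2}\Big),\quad\text{where }
\tau_i=\frac{\log(i+1)}{2\kappa}.
\]
An input is \emph{admissible} if the target never normalizes a zero vector on it
and has nonzero outputs.

\begin{theorem}[Simulation with normalization]
\label{thm:norm}
For every normalized Transformer of width $d$ and depth $L$, there is a normalized
\RT{} of width $2d+4$ and depth $L$ with the following property. For every
admissible input of length at most $N$, if
\begin{equation}
\label{eq:sphere}
\vz_i^\ell=\big(\hat\vx_i^\ell\,;\,\hat\vx_i^{\ell-1}\,;\,
(-1)^\ell\nu(\vx_i^\ell)\,;\,\pi_i\big)
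\end{equation}
holds for $\ell=0$, then it holds for all $\ell\le L$, with the first two blocks
exchanged when $\ell$ is odd. Each layer has the target's heads, with the same
scores, and two further heads of key dimension $\kappa$. Its MLP consists of one
call to the target's MLP and $O(d)$ arithmetic operations and square roots.
\end{theorem}

The state $\vz_i^0$ is a token embedding plus a position embedding. Each
$\vx_i^\ell$ can be recovered from $\vz_i^\ell$. Moreover, $\RMS(\vx_i^L)$ is a
fixed linear function of $\RMS(\vz_i^L)$, so a final normalization and linear
unembedding reproduce the target's logits.

\begin{proof}
Use the notation of the previous proof and put $\sigma=(-1)^{\ell-1}$. Layer $\ell$
must carry out the map
\[
\big(\hat\vx_i;\vs_i;\sigma\nu(\vx_i);\pi_i\big)\ \mapsto\
\big(\hat\vx_i;\hat\vy_i;-\sigma\nu(\vy_i);\pi_i\big),
\qquad\text{where }\|\vs_i\|_2=1.
\]
Assume it has done so at all positions before $i$.

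\paragraph{The target heads.}
Both sides have norm $2$, so $\RMS$ multiplies them by $\sqrt D/2$. We absorb this
constant into the projections. The target heads can then read
$\sqrt d\,\hat\vx_j=\RMS(\vx_j)$ from the first block, for temporary and persistent
pairs alike. Their dimensions are unchanged, so query/key normalization acts as in
the target. They add $\va_i$ to the second block.

\paragraph{The added heads.}
Their values and output projections are as before. Let $c\neq0$ be the first
coordinate of the third block. Before normalization, their common key is
$\sigma c\,\ve_1\in\R^\kappa$. The temporary key is thus $\sqrt\kappa\,\ve_1$, and
each persistent key is $-\sqrt\kappa\,\ve_1$. The first query is the normalization
of $(\pi_i,0,\ldots,0)$. Its scores are $\kappa\tau_i$ at $i$ and $-\kappa\tau_i$
before $i$, a gap of $\log(i+1)$. The second query is the normalization of
$c\,\ve_2$, so its scores vanish. By \eqref{eq:copy}, the state after attention is
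\[
\vu_i=\big(\hat\vx_i;\hat\vx_i+\va_i;\sigma\nu(\vx_i);\pi_i\big).
\]

\paragraph{The MLP.}
It receives a positive multiple of $\vu_i$, and recovers $\vu_i$ by dividing by the
norm of the last block. The ratio of the two coordinates of the third block gives
$\|\vx_i\|_2$. The first two blocks then give $\vx_i$ and $\va_i$. The MLP computes
$\vy_i=\vx_i+\va_i+\MLP[\RMS(\vx_i+\va_i)]$ and returns the required output minus
$\vu_i$. Induction on position and then on layer completes the proof.
\end{proof}

\subsection{Simulation without additional heads}
\label{app:trade}

\begin{proposition}
\label{prop:trade}
Fix a norm-free Transformer of width $d$ and depth $L$. In (b) and (c), assume its
MLPs are locally Lipschitz, restrict its input vectors to a bounded set, and fix
$\epsilon>0$. Without additional heads or position features, a norm-free \RT{} can
simulate it at all lengths:
\begin{enumerate}
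\item[(a)] exactly, at width $2d$ and depth $2L-1$;
\item[(b)] within $\epsilon$ at every position, at width $2d$ and depth $L$;
\item[(c)] within $\epsilon$ at every position, at width $d$ and depth $2L$, if the
embedding and MLPs may round.
\end{enumerate}
\end{proposition}

\begin{proof}
For a target layer, write $g(\vu)=\vu+\MLP[\vu]$.

(a) Given $(\vx_i;\vx_i)$, let the heads read the first block and write to the
second, and let the MLP act on the second. The result is $(\vx_i;\vy_i)$. An
attention-free layer with a linear MLP turns this into $(\vy_i;\vy_i)$. That step
is not needed after the last layer.

For (b) and (c), note that changing every score by at most $\delta$ changes each
softmax weight by a factor in $[e^{-2\delta},e^{2\delta}]$. So on bounded vectors,
attention and the whole target layer are bounded and Lipschitz in the maximum norm
over positions, with constants independent of $N$. By induction on layers, it is
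enough to simulate one layer on bounded inputs with arbitrarily small error.

(b) Given bounded $(\vx_i;\vs_i)$, let the heads read the first block and add
$M\va_i$ to the second. The MLP keeps the first block and replaces the second by
\[
g\big(\vx_i+(\vs_i+M\va_i)/M\big)=\vy_i+O(1/M).
\]

(c) We store data in low-order digits, a classical device. Keep the activations
$\vx_i$ on the grid $\delta\mathbb Z^d$, with $\delta\le1$. Let $A$ bound the
maximum norm of the attention output whenever keys and values are computed from
vectors within maximum-norm distance $1$ of the bounded input set. Choose $\mu>0$
with $\mu A<\delta/2$. The first of two layers has no MLP and has the target's
output projections scaled by $\mu$. It returns $\vz_i=\vx_i+\mu\va_i'$, where
$\va_i'$ is the unscaled attention output with persistent pairs taken from the
$\vz_j$. Induction on $i$ gives $\|\vz_i-\vx_i\|_\infty<\delta/2$, and hence
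$\va_i'=\va_i+O(\delta)$. The second layer has no attention. It rounds $\vz_i$ to
recover $\vx_i$, and thus $\va_i'$. It returns $g(\vx_i+\va_i')$ rounded to the
grid, which is $\vy_i+O(\delta)$.
\end{proof}

\section{Width Lower Bound for Recurrent Transformers}
\label{app:lower}

\subsection{Lower Bound Theorem Statement}

Call a map \emph{piecewise analytic} if its domain is a countable union of closed
sets, on each of which it agrees with a real-analytic map defined on a
neighborhood of that set. This class is closed under composition. It contains
arithmetic, square roots of positive numbers, $\exp$, $\log$, $\RMS$, ReLU, GELU,
SiLU and rounding.

\paragraph{Generalized simulators.}
We prove the bound for a class larger than \RT. In this appendix, $L$ is the
simulator's depth and $H$ is its total number of heads. Head $h$ belongs to layer
$\ell(h)\in\{1,\ldots,L\}$. A \emph{generalized \RT} has states
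$\vz_i^\ell\in\R^D$ given by
\[
\vz_i^0=E_i(\vx_i),\qquad
\vo_i^h=\sum_{j<i}\beta_{ij}^h\,e^{\ip{\vq_i^h}{\vk_j^h}}\vv_j^h,\qquad
\vz_i^\ell=\Phi_i^\ell\big(\vz_i^{\ell-1},(\vo_i^h)_{\ell(h)=\ell}\big),
\]
and has outputs $R_i(\vz_i^L)$. Here $\vq_i^h\in\R^r$ is a function of
$\vz_i^{\ell(h)-1}$, and $\vk_j^h,\vv_j^h\in\R^r$ are functions of
$\vz_j^{\ell(h)}$. These functions and the maps $E_i,\Phi_i^\ell,R_i$ are piecewise
analytic and may depend on the position. The $\beta_{ij}^h$ are real constants.

Every \RT{} with piecewise analytic MLPs has this form, with or without
normalization. Append a constant $1$ to each value to obtain the softmax
denominator, and let $\Phi_i^\ell$ handle the temporary pair, the division and the
MLP. Position embeddings, rotary encodings, score biases and fixed masks are also
covered. The added keys of Theorem~\ref{thm:norm} lie on a line, so that
construction fits this form with $r$ independent of $N$.

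\begin{theorem}[Width lower bound]
\label{thm:lower}
Let $\cX=\R^d$ and $n=d$, or let $d\ge3$,
$\cX=\{\vx\in\R^d:\|\vx\|_2=\sqrt d\}$ and $n=d-1$. There is a number
$N_0=N_0(d,L,H,r)$ such that the following holds for all $N\ge N_0$. If the outputs
of a generalized \RT{} equal \eqref{eq:target} at all positions on a nonempty open
subset of $\cX^N$, then $D\ge d+n$.
\end{theorem}

The threshold $N_0$ does not depend on the weights or on the size of the MLPs. We
use the following published result.

\begin{theorem}[{\citet[Theorem 3]{ax}}]
\label{thm:ax}
Let $F$ be a field of characteristic zero, $\Delta$ a set of derivations of $F$,
and $C$ their common kernel. Let $f_1,\ldots,f_p\in F$ be $\Q$-linearly independent
modulo $C$. Let $g_1,\ldots,g_p\in F\setminus\{0\}$ satisfy
$\partial g_a=g_a\,\partial f_a$ for all $a$ and all $\partial\in\Delta$. Then
\[
\trdeg\big(C(f_1,\ldots,f_p,g_1,\ldots,g_p)/C\big)
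\ge p+\operatorname{rank}(\partial f_a)_{\partial,a}\ge p.
\]
\end{theorem}

\subsection{Proof}

\paragraph{Reduction to analytic maps.}
Go through the finitely many map evaluations of the simulator in order. If the
argument of one of them is analytic on the current open set of inputs, the
preimages of its pieces form a countable closed cover of that set. By Baire's
theorem, one preimage has interior. Restrict to this interior and replace the map
by the corresponding analytic map. At the end, restrict to a product $\Omega$ of
connected coordinate neighborhoods, one for each token. Each token now has $n$
analytic coordinates, and every quantity in both models is analytic on $\Omega$.

\paragraph{Fields and differentials.}
Let $\cF$ be the fraction field of the real-analytic functions on $\Omega$. Let
$\cF_i$ be the subfield annihilated by all coordinate derivatives of tokens after
$i$. It is closed under every coordinate derivative. By causality, it contains
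everything computed at positions up to $i$.

The differential $\dd f$ of $f\in\cF$ is its vector of partial derivatives in
$\cF^{nN}$. Spans and dimensions of differentials are taken over $\cF$. For a tuple
$\vu$ of functions, $[\vu]$ is the span of the differentials of its entries. Let
$\cT_m$ be the $n$-dimensional span of the coordinate differentials of token $m$.
Write $\cT_{\le m}$ and $\cT_{<m}$ for the corresponding direct sums. Thus
$[\vz_j^\ell]\subseteq\cT_{\le j}$ and $\dim[\vz_j^\ell]\le D$.

\paragraph{Incomplete states.}
A pair $(i,\ell)$ is \emph{$W$-incomplete} if $i>W$ and, for some $m_0\le i$, the
image of $[\vz_i^\ell]$ modulo $\cT_{m_0}+\cT_{<i-W}$ has dimension less than $d$.
Given such a pair, we write
\[
\cC=\cF_{i-1},\qquad t_m=\ip{\vx_i}{\vx_m},\qquad
s_j^h=\ip{\vq_i^h}{\vk_j^h},\qquad P=3d+1+2Hr.
\]

\begin{lemma}[Higher layers supply the exponentials]
\label{lem:span}
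Let $(i,\ell)$ be $W$-incomplete. There is a field
$\cC\subseteq\cG\subseteq\cF_i$ with $\trdeg(\cG/\cC)\le P$ that contains all $t_m$
and $s_j^h$ for $m,j<i$, and such that
\begin{equation}
\label{eq:span}
e^{t_m}\in\spn_{\cG}\big\{e^{s_j^h}:\ \ell(h)>\ell,\ m\le j<i\big\}
\end{equation}
for all but at most $d+2$ indices $m\in[i-W,i)$.
\end{lemma}

\begin{proof}
The part of $\dd\vo_i^h$ that comes from the cache is
\[
\theta^h=\sum_{j<i}\beta_{ij}^he^{s_j^h}
\big(\dd\vv_j^h+\vv_j^h\ip{\vq_i^h}{\dd\vk_j^h}\big).
\]
The rest is linear in $\dd\vq_i^h$, and hence in $\dd\vz_i^{\ell(h)-1}$. Apply the
chain rule at position $i$ through layers $\ell+1,\ldots,L$ and the readout. It
gives matrices $J$ and $G^h$ over $\cF_i$ with
\[
\dd\vy_i=J\,\dd\vz_i^\ell+\sum_{\ell(h)>\ell}G^h\theta^h.
\]
The $d$ entries of $J\,\dd\vz_i^\ell$ lie in $[\vz_i^\ell]$. By incompleteness,
there is a nonzero $\vc$ with
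$\vc^\top J\,\dd\vz_i^\ell\in\cT_{m_0}+\cT_{<i-W}$. This is a linear system over
$\cF_i$, so we may take $\vc\in\cF_i^d$.

Put $S=\sum_{m\le i}e^{t_m}$ and $\vb_m=\vc+\ip{\vc}{\vx_m-\va_i}\vx_i$. Let
$m\in[i-W,i)$ with $m\ne m_0$, and let $\partial$ be a coordinate derivative of
token $m$. From \eqref{eq:target},
\[
\partial\vy_i=\frac{e^{t_m}}S
\big(\partial\vx_m+\ip{\vx_i}{\partial\vx_m}(\vx_m-\va_i)\big).
\]
Comparing the two expressions for $\vc^\top\partial\vy_i$ gives
\begin{equation}
\label{eq:compare}
\frac{e^{t_m}}S\ip{\vb_m}{\partial\vx_m}
=\sum_{\ell(h)>\ell}\ \sum_{j=m}^{i-1}\beta_{ij}^he^{s_j^h}\,\vc^\top G^h
\big(\partial\vv_j^h+\vv_j^h\ip{\vq_i^h}{\partial\vk_j^h}\big).
\end{equation}
The terms with $j<m$ vanish by causality. Let $\cG$ be generated over $\cC$ by $S$
and the entries of $\vx_i$, $\va_i$, $\vc$, all $\vq_i^h$ and all $\vc^\top G^h$.
There are at most $P$ generators. This field contains the stated scores and all
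coefficients of the exponentials in \eqref{eq:compare}. Hence \eqref{eq:span} holds
unless $\vb_m$ is orthogonal to every $\partial\vx_m$. It remains to count these
exceptions.

All indices with $\vb_m=0$ give the same value of $\ip{\vc}{\vx_m}$, because
$\vx_i\ne0$ in $\cF^d$. Any $d+1$ distinct tokens are affinely independent over
$\cF$, since no open piece of $\cX$ lies in a hyperplane. As $\vc\ne0$, there are
at most $d$ such indices. For $\cX=\R^d$ there are no other exceptions. On the
sphere, $\vb_m$ could also be a nonzero multiple of $\vx_m$, which forces
$\vx_m\in\spn_\cF\{\vc,\vx_i\}$. Any three distinct tokens are linearly independent
over $\cF$ when $d\ge3$, so this happens at most once. Including $m_0$, we have
excluded at most $d+2$ indices.
\end{proof}

The exponentials in \eqref{eq:span} can satisfy relations over $\cG$. For example,
an MLP may place the logarithm of a softmax denominator in a later query. The next
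lemma finds a range of distances from $i$ in which no new relation appears. For
$0\le w\le W$, let
\[
\cE_w=\{t_m,\ s_m^h:\ i-w\le m<i,\ 1\le h\le H\},
\]
and let $\Lambda_w$ be the $\Q$-span of $\cE_w$ in the additive quotient
$\cF_i/\cC$. Note that $|\cE_w|\le(H+1)w$.

\begin{lemma}[The exponents match]
\label{lem:match}
Let $(i,\ell)$ be $W$-incomplete and let $0=w_0<w_1<\cdots<w_{P+1}=W$. There are
consecutive terms $w<w^+$ of this sequence with the following property. For all but
at most $d+2$ indices $m\in[i-w^+,i)$, there are $h$ and $j$ with
\begin{equation}
\label{eq:match}
\ell(h)>\ell,\qquad m\le j<i,\qquad (t_m-s_j^h)+\cC\in\Lambda_w.
\end{equation}
\end{lemma}

\begin{proof}
We use one observation repeatedly. Suppose that $f,f_1,\ldots,f_p\in\cF_i$ are
analytic and that $f$ is a rational combination of the $f_a$ modulo $\cC$. Then
$e^f$ is algebraic over $\cC(e^{f_1},\ldots,e^{f_p})$. This follows by clearing
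denominators, since the exponential of an analytic element of $\cC$ lies in $\cC$.

Take $\cG$ from Lemma~\ref{lem:span}, and put
\[
\cG_w=\cG(e^f:f\in\cE_w),\qquad
\delta_w=\dim_\Q\Lambda_w-\trdeg(\cG_w/\cG).
\]
Apply Theorem~\ref{thm:ax} in $\cF_i$, with the coordinate derivatives of token
$i$, to a basis of $\Lambda_w$ chosen from $\cE_w$. The common kernel is $\cC$, and
$\cE_w\subseteq\cG$. We obtain $\trdeg(\cG_w/\cC)\ge\dim_\Q\Lambda_w$, and
therefore $\delta_w\le P$.

For $w<w^+$, choose $f_1,\ldots,f_p\in\cE_{w^+}$ that form a basis of
$\Lambda_{w^+}/\Lambda_w$. By the observation, $\cG_{w^+}$ is algebraic over
$\cG_w(e^{f_1},\ldots,e^{f_p})$. Thus $\delta_{w^+}\ge\delta_w$, and equality
implies that the $e^{f_a}$ are algebraically independent over $\cG_w$. The $P+2$
integers $\delta_{w_0},\ldots,\delta_{w_{P+1}}$ are nondecreasing and lie in
$[0,P]$, so two consecutive ones are equal. Fix the corresponding $w<w^+$ and
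$f_1,\ldots,f_p$.

Let $\overline\cG_w$ be the algebraic closure of $\cG_w$ inside $\cF$. For a common
positive integer $M$, every $f\in\cE_{w^+}$ can be written as
\[
f=\rho_f+\sum_{a=1}^p n_a(f)\,f_a/M,
\]
with integers $n_a(f)$ and an analytic $\rho_f$ whose class lies in $\Lambda_w$.
Put $\zeta_a=e^{f_a/M}$. Then
\[
e^f=e^{\rho_f}\prod_a\zeta_a^{n_a(f)},\qquad 0\ne e^{\rho_f}\in\overline\cG_w,
\]
and the $\zeta_a$ are algebraically independent over $\overline\cG_w$.

If $m\ge i-w^+$, every exponent in \eqref{eq:span} belongs to $\cE_{w^+}$, because
$j\ge m$. So \eqref{eq:span} becomes an identity of Laurent polynomials in the
$\zeta_a$. The monomial on its left must occur on its right. For the corresponding
$h$ and $j$ we have $n_a(t_m)=n_a(s_j^h)$ for all $a$, which gives
\eqref{eq:match}.
\end{proof}

\begin{lemma}[Incompleteness moves upward]
\label{lem:up}
Assume $D<d+n$. For every integer $W'\ge0$ there is a $W$, depending only on
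$W',d,H,r$, with the following property. If $(i,\ell)$ is $W$-incomplete, then some
pair $(j,\ell')$ with $\ell<\ell'\le L$ is $W'$-incomplete.
\end{lemma}

\begin{proof}
Put $B(w)=d\big(d+Hr+(H+1)w\big)$, and define
\begin{equation}
\label{eq:scales}
w_0=0,\qquad
w_{a+1}=w_a+(d+3)+B(w_a)+2dH\big(B(w_a)+1\big)(W'+1),\qquad W=w_{P+1}.
\end{equation}
Take $w<w^+$ from Lemma~\ref{lem:match} and write $B=B(w)$. For each
nonexceptional $m\in[i-w^+,i)$, fix one pair $(h,j)$ satisfying \eqref{eq:match},
and say that $m$ is \emph{assigned} to the state $\vz_j^{\ell(h)}$.

\paragraph{A matching key exposes its token.}
Let $\nabla$ be the Jacobian with respect to the $n$ coordinates of token $i$. It
annihilates $\cC$, so \eqref{eq:match} gives rational numbers $\lambda_f$ with
\begin{equation}
\label{eq:gradient}
(\nabla\vx_i)^\top\vx_m=(\nabla\vq_i^h)^\top\vk_j^h
+\sum_{f\in\cE_w}\lambda_f(\nabla f)^\top.
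\end{equation}
Let $\vp$ list the entries of $\nabla\vx_i$, of $\nabla\vq_i^h$ for all heads, and
of $\nabla f$ for all $f\in\cE_w$. This tuple has at most $B$ entries and is the
same for every $m$. Taking differentials in \eqref{eq:gradient} shows that the
entries of $(\nabla\vx_i)^\top\dd\vx_m$ lie in $[\vp]+[\vk_j^h]$.

These entries span $\cT_m$. Indeed, their $n\times n$ coefficient matrix represents
the inner product between the tangent spaces of $\cX$ at $\vx_i$ and $\vx_m$. For
$\cX=\R^d$ this pairing is nondegenerate everywhere. On the sphere it is
nondegenerate wherever $\ip{\vx_i}{\vx_m}\ne0$. In both cases the matrix is
invertible over $\cF$. Since $\vk_j^h$ is an analytic function of
$\vz_j^{\ell(h)}$, we conclude that
\begin{equation}
\label{eq:expose}
\cT_m\subseteq[\vp]+[\vz_j^{\ell(h)}].
\end{equation}

\paragraph{Removing the influence of $\vp$.}
Call an index $u$ a \emph{jump} if $[\vp]\cap\cT_{\le u}\ne[\vp]\cap\cT_{<u}$.
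There are at most $\dim[\vp]\le B$ jumps. If $m$ is not a jump, then
\begin{equation}
\label{eq:nojump}
\cT_m\cap\big([\vp]+\cT_{<m}\big)=0.
\end{equation}
To check this, write an element of the intersection as $\omega=\omega_1+\omega_2$
with $\omega_1\in[\vp]$ and $\omega_2\in\cT_{<m}$. Then
$\omega_1\in[\vp]\cap\cT_{\le m}\subseteq\cT_{<m}$, so
$\omega\in\cT_m\cap\cT_{<m}=0$.

By \eqref{eq:nojump}, the spaces $\cT_m$ for non-jumps $m$ keep their dimension and
form a direct sum modulo $[\vp]$. By \eqref{eq:expose}, at most $D\le2d$ non-jumps
are therefore assigned to any one state. At most $2dH$ are assigned to states at
any one position.

Call a position $j$ \emph{bad} if $j\le W'$ or if $[j-W',j]$ contains a jump. There
are at most $(B+1)(W'+1)$ bad positions. Among the $w^+$ indices in $[i-w^+,i)$,
at most
\[
(d+2)+B+2dH(B+1)(W'+1)
\]
are exceptional, are jumps, or are assigned to a state at a bad position. By
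\eqref{eq:scales}, some index $m$ remains. Let it be assigned to $\vz_j^{\ell'}$,
so that $\ell'>\ell$ and $j\ge m$.

\paragraph{Counting the remaining coordinates.}
Put $\Pi=[\vp]\cap\cT_{\le j}$. As $j$ is not bad, $j>W'$ and
$\Pi\subseteq\cT_{<j-W'}$. Both $\cT_m$ and $[\vz_j^{\ell'}]$ lie in $\cT_{\le j}$,
so \eqref{eq:expose} improves to
\[
\cT_m\subseteq\Pi+[\vz_j^{\ell'}].
\]
Also $\cT_m\cap\Pi=0$ by \eqref{eq:nojump}. The image of $[\vz_j^{\ell'}]$ modulo
$\Pi$ thus has dimension at most $D$ and contains the $n$-dimensional image of
$\cT_m$. Its image modulo $\cT_m+\Pi$ has dimension at most $D-n<d$. The same holds
modulo the larger space $\cT_m+\cT_{<j-W'}$. Hence $(j,\ell')$ is $W'$-incomplete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $W_{L+1}=0$. For $a=L,\ldots,0$, let $W_a$ be the value of $W$ that
\eqref{eq:scales} gives for $W'=W_{a+1}$. Set $N_0=W_0+1$.

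Suppose that $N\ge N_0$ and $D<d+n$. Since $[\vz_N^0]\subseteq\cT_N$, the pair
$(N,0)$ is $W_0$-incomplete. Applying Lemma~\ref{lem:up} $L+1$ times produces
$L+1$ strictly increasing layer indices in $\{1,\ldots,L\}$, a contradiction.
\end{proof}

\end{document}
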